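\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand\ang[1]{\langle #1 \rangle}

\title{Non-invariance and invariance results for the spatial $AK^{a}$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether optimal capital stays strictly positive in a growth model on the circle with diffusion of capital, constant relative risk aversion $\gamma\neq1$, and production $A(\theta)K^{a}$, $0<a\le1$. For $a=1$, Ricci showed that the explicit solution of an auxiliary problem can turn non-negative capital into negative capital. We extend non-invariance to the strictly positive cone, to the true optimal dynamics, and to every $a>1/2$. For all parameters, subject to the usual finiteness condition when $a=1$, there are smooth, strictly positive endowments whose optimal path reaches zero. The exponent $1/2$ cannot be lowered: if technology and population are $C^{2}$, $\gamma\ge1/2$ and $a\le1/2$, then every continuous, strictly positive endowment has a strictly positive optimal path. For $\gamma<1/2$ we prove this invariance in the smaller range $a<1/(3-2\gamma)$.
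\end{abstract}

\noindent\textbf{AMS}: 49K20, 49N60, 93C20, 91B62

\section{Introduction}
In optimal growth theory the requirement that capital be non-negative is often left out of the computations. One solves the optimality conditions as if it were absent, and expects the result to satisfy it. For a single economy this is harmless, because a planner who exhausts the capital stock has nothing left to consume. When capital moves across space the argument fails: a location with no capital is still supplied by its neighbours, and the planner may find it optimal to consume the whole inflow.

We study when this happens in the following model. Capital $K(t,\theta)$, with $\theta\in S^{1}$, evolves according to
\begin{equation}\label{eq:stateIntro}
\begin{cases}
\frac{\partial K}{\partial t}=\sigma\frac{\partial^{2}K}{\partial\theta^{2}}+A(\theta)K^{a}-\eta(\theta)C,\\
K(0,\theta)=K_{0}(\theta),
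\end{cases}
\end{equation}
where $A$ is the technology, $\eta$ the population and $a\in(0,1]$ the capital share. A planner chooses the consumption $C\ge0$ to maximize
\begin{equation}\label{eq:JIntro}
\int_{0}^{+\infty}e^{-\rho t}\int_{S^{1}}\frac{C(t,\theta)^{1-\gamma}}{1-\gamma}\,\eta(\theta)^{q}\,d\theta\,dt
\end{equation}
under the state constraint $K\ge0$. For $a=1$ this is the spatial AK model of \cite{BCF,BFFG}. For $a<1$ it is a spatial Ramsey model of the kind introduced in \cite{Brito,BCZ}.

Positivity has been studied mainly for $a=1$. In that case an auxiliary problem, which constrains only a weighted average of capital, has an explicit solution. Calvia, Federico and Gozzi \cite[Corollary 5.14]{CFG} give conditions under which this solution stays strictly positive for initial data close to a steady state. On finite networks it stays positive from all strictly positive data, for suitable parameters \cite[Theorem 5.7]{networks}. The work closest to ours is that of Ricci \cite[Theorems 3.2 and 3.3]{Ricci}. He proves that on the circle, whatever the parameters, the auxiliary path from some non-negative datum becomes negative, and he leaves open the case of strictly positive data. More recently, Boucekkine, Camacho and Ruan \cite{BCR} have treated the constrained AK problem by the maximum principle. They obtain uniqueness of an optimal solution with positive capital, and its non-existence when the discount rate is too large or too small. For concave production the optimality conditions form a forward-backward parabolic system, whose difficulties are discussed in \cite{BCZ}. We know of no earlier result that decides, for $a<1$, whether strict positivity is preserved.

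We say that the strictly positive cone is \emph{invariant} if the optimal path from every continuous $K_{0}>0$ satisfies $K(t,\theta)>0$ for all $t$ and $\theta$. For $a=1$ this is equivalent to invariance under the auxiliary dynamics (Proposition \ref{prop:AK}), so it extends the question of \cite{Ricci} to all capital shares. Under the standing hypothesis $(\mathbf H)$ of Section \ref{sec:control}, our results are the following.
\begin{itemize}
\item If $1/2<a\le1$, the strictly positive cone is not invariant. Every smooth, strictly positive endowment can be modified on an arbitrarily short arc, keeping it smooth and strictly positive, so that optimal capital reaches zero arbitrarily soon (Theorem \ref{thm:noninv}). The case $a=1$ gives both theorems of \cite{Ricci} and settles the case left open there (Corollary \ref{cor:AK}).
\item If $a\le1/2$, $\gamma\ge1/2$ and $A,\eta\in C^{2}$, the strictly positive cone is invariant, and the forward-backward system has a global positive classical solution. For $\gamma<1/2$ and $A,\eta\in C^2$ the same holds when $a<1/(3-2\gamma)$ (Theorem \ref{thm:inv}).
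\end{itemize}
Thus, for $C^{2}$ coefficients and $\gamma\ge1/2$, \emph{non-invariance holds if and only if $a>1/2$}. In particular, an infinite marginal product at zero does not suffice to keep capital positive. The textbook value $a=1/3$ lies in the invariant range for every $\gamma$. We do not decide the range $\gamma<1/2$, $1/(3-2\gamma)\le a\le1/2$.

A heuristic explains the threshold. Near a zero, capital should behave like $\theta^{2}$, so the marginal product behaves like $|\theta|^{2a-2}$, which is integrable exactly when $a>1/2$. For $a>1/2$ we make this rigorous by an entropy inequality, which bounds the integral of $K^{-s}$ for $s<1/2$ without any lower bound on $K$. For $a\le1/2$ the heuristic misses zeros that are isolated in time. We exclude all zeros through a maximum principle for a fractional time derivative of order $3/2$. The general techniques that we borrow are credited where they are used.

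Section \ref{sec:control} sets up the control problem and derives its optimality conditions. Section \ref{sec:noninv} proves non-invariance and Section \ref{sec:inv} proves invariance. Section \ref{sec:conclusions} lists what remains open.

\section{The Optimal Control Problem}\label{sec:control}
The material of this section rests on standard arguments for concave problems. We give proofs because we need uniform bounds, and because $K^{a}$ is not Lipschitz when $a<1$.

\subsection{Preliminaries}
Let $S^{1}=\RR/\mathbb Z$, with coordinate $\theta\in[-1/2,1/2)$. Let $E=C(S^{1};\RR)$, and let $E^{+}$ and $E^{++}$ be its cones of non-negative and of strictly positive functions. We write $\ang{\cdot,\cdot}$ for the inner product of $L^{2}(S^{1})$. The operator $L=\sigma\partial_{\theta}^{2}+A$ has eigenvalues $\lambda_{0}>\lambda_{1}\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $b_{j}$, with $\lambda_{0}>0$ and $b_{0}\in E^{++}$.

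\medskip\noindent
Hypothesis $(\mathbf H)$: $\sigma,\rho>0$, $\gamma\in(0,\infty)\setminus\{1\}$, $q\ge0$, $a\in(0,1]$ and $A,\eta\in E^{++}$. If $a=1$, then also $\rho>\lambda_{0}(1-\gamma)$.
\medskip

We assume $(\mathbf H)$ throughout; for $a=1$ it is the setting of \cite{Ricci}. Changing the unit of time, we take $\sigma=1$. Set
\[
c:=\eta C,\qquad \beta:=\eta^{\frac{q+\gamma-1}{\gamma}},\qquad f(K):=AK^{a},\qquad D:=\partial_{\theta}^{2}-\partial_{t},\qquad D^{*}:=\partial_{\theta}^{2}+\partial_{t}.
\]
H\"older continuity refers to the parabolic distance $\dd(t,\theta):=(\theta^{2}+|t|)^{1/2}$. The letters $N$ and $\kappa$ denote large and small positive constants, which may change from line to line.

Let $S_{t}$ be the heat semigroup on $S^{1}$. Its kernel is at least the Gaussian kernel, is at most $Nt^{-1/2}$ for $t\le1$, and is at least $\kappa$ for $t\ge1$. Moreover $\|\partial_{\theta}S_{t}v\|_{\infty}\le Nt^{-1/2}\|v\|_{\infty}$. Let $W^{1,2}_{r}$ be the space of functions with $v,v_t,v_\theta,v_{\theta\theta}\in L^{r}$. We use three classical facts \cite{LSU}.
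\begin{enumerate}[(R1)]
\item If $h$ is bounded, then $\int_{0}^{t}S_{t-s}h(s)\,ds$ is H\"older continuous. Its norm in $W^{1,2}_{r}((0,T)\times S^{1})$ is at most $N(r,T)\|h\|_{\infty}$ for every $r<\infty$.
\item A locally integrable solution of $D^{*}v+Rv=0$, with $R$ locally bounded, is locally in $W^{1,2}_{r}$ for every $r<\infty$.
\item If $Dv$ or $D^{*}v$ is locally H\"older continuous, then $v$ is locally in a parabolic Schauder space $C^{1+\eps,2+2\eps}$ with $0<\eps<1/2$.
\end{enumerate}
We also use a chain rule for distributions, which follows by mollification. Let $v,h\in L^{1}_{loc}$. Let $F$ be $C^{2}$, convex and nondecreasing, with bounded derivative, on an interval containing the range of $v$. Then
\begin{equation}\label{eq:chain}
D^{*}v\ge h\quad\Longrightarrow\quad D^{*}F(v)\ge F'(v)h.
\end{equation}

\subsection{The planner control problem}
Let $K_{0}\in E^{++}$, with $0<m\le K_{0}\le M$. The set $\mathcal A_{+}(K_{0})$ of admissible pairs consists of the non-negative functions $K,c\in L^{1}_{loc}([0,\infty)\times S^{1})$ such that
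\begin{equation}\label{eq:mild}
K(t)=S_{t}K_{0}+\int_{0}^{t}S_{t-s}\big(f(K(s))-c(s)\big)\,ds\qquad\text{for all }t\ge0.
\end{equation}
The consumption of a path $K$ is therefore $c=DK+f(K)$, which is concave in $K$. The planner's problem is
\begin{equation}\tag{P}\label{eq:P}
\text{maximize }\ J(c):=\iint e^{-\rho t}\beta^{\gamma}\frac{c^{1-\gamma}}{1-\gamma}\,d\theta\,dt\ \text{ over }\mathcal A_{+}(K_{0}),
\end{equation}
and $V_{+}(K_{0})$ denotes its value. The path $\hat K(t):=S_{t}K_{0}\ge m$ is always admissible, with consumption $f(\hat K)\ge f(m)$.

Let $\bar K(t)$ solve $\bar K'=\|A\|_{\infty}\bar K^{a}$, $\bar K(0)=M$. Since $K^{a}\le\bar K^{a}+aM^{a-1}(K-\bar K)^{+}$, Gronwall's lemma for $\int(K-\bar K)^{+}d\theta$ gives the first of the bounds
\begin{equation}\label{eq:apriori}
K(t,\theta)\le\bar K(t),\qquad \int_{0}^{t}\!\!\int_{S^1} c\le\bar K(t).
\end{equation}
The second follows by integrating \eqref{eq:mild} over $S^1$. If $a<1$, then $\bar K^{1-a}$ is affine in $t$. If $a=1$, testing the equation with $e^{-\lambda_{0}t}b_{0}$ gives
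\begin{equation}\label{eq:budget}
e^{-\lambda_{0}t}\ang{K(t),b_{0}}+\int_{0}^{t}e^{-\lambda_{0}s}\ang{c(s),b_{0}}\,ds=\ang{K_{0},b_{0}}.
\end{equation}
In both cases there is $\lambda>0$ with $\rho>\lambda(1-\gamma)$ such that $\iint e^{-\lambda t}c\le N(M)$ for all admissible pairs.

\begin{prop}\label{prop:existence}
Problem \eqref{eq:P} has a unique optimal pair, and $|V_{+}(K_{0})|\le N(m,M)$.
\end{prop}
\begin{proof}
The path $\hat K$ bounds $V_{+}$ from below. For $\gamma>1$ we have $J\le0$, and for $\gamma<1$ H\"older's inequality gives $J\le N(M)$.

Let $(K_{n},c_{n})$ be a maximizing sequence and put $h_{n}:=c_{n}-f(K_{n})$. By \eqref{eq:apriori}, $h_{n}\ge-\|A\|_{\infty}\bar K^{a}$, and $(h_{n})$ is bounded in $L^{1}(e^{-\lambda' t}d\theta\,dt)$ for large $\lambda'$. By Koml\'os' theorem \cite{Komlos}, the Ces\`aro means of a subsequence converge a.e.\ to some $h$ in that space. By concavity, the corresponding means of the $K_{n}$ are again admissible and maximizing. So we may assume that $h_{n}\to h$ a.e.

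Define $K(t):=S_{t}K_{0}-\int_{0}^{t}S_{t-s}h(s)\,ds$ and $c:=h+f(K)$. Fatou's lemma gives $K\ge\limsup K_{n}$, and hence $c\ge\limsup c_{n}$. Thus $(K,c)$ is admissible. For $\gamma>1$, Fatou's lemma gives $J(c)\ge\lim J(c_{n})$. For $\gamma<1$ the same inequality holds because $(e^{-\lambda t}c_{n})^{1-\gamma}$ is bounded in $L^{1/(1-\gamma)}$, its weak limit points are at most $(e^{-\lambda t}c)^{1-\gamma}$, and $e^{-(\rho-\lambda(1-\gamma))t}\in L^{1/\gamma}$.

The average of two optimal paths has consumption at least $(c_{1}+c_{2})/2$, so $c_{1}=c_{2}$ by strict concavity of $J$. If $a=1$, this determines $K$. If $a<1$, the average has strictly larger consumption wherever $K_{1}\ne K_{2}$, so again $K_{1}=K_{2}$.
\end{proof}

From now on $(K,c)$ is the optimal pair. We define the \emph{shadow price} and the \emph{marginal product} by
\begin{equation}\label{eq:pR}
p:=e^{-\rho t}(\beta/c)^{\gamma},\qquad R:=aAK^{a-1}.
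\end{equation}
Both may a priori take the value $+\infty$.

\begin{prop}\label{prop:price}
The optimal pair has the following properties.
\begin{enumerate}[(i)]
\item $\iint p\le N(m,M)$. If $a<1$, then also $\iint pK^{a}<\infty$.
\item On $(0,\infty)\times S^{1}$ the function $Rp$ is locally integrable, and $\mu:=-D^{*}p-Rp$ is a non-negative Radon measure. In particular $t\mapsto\int p(t,\theta)\,d\theta$ is essentially nonincreasing.
\item For every $T$ there is a constant $\bar c(T,M)$, independent of $m$, such that $c\le\bar c(T,M)$ on $[0,T]\times S^{1}$. In particular $K$ is continuous.
\item $\mu$ is carried by $\{K=0\}$.
\end{enumerate}
\end{prop}
\begin{proof}
We start with a general remark. Let $\delta>0$, and let $h$ be measurable with $h\ge-Nc$. Suppose that for all small $\eps>0$ some admissible path has consumption at least $(1-\eps\delta)c+\eps h$. The difference quotients of the concave integrand of $J$ increase as $\eps\downarrow0$, and they have an integrable lower bound. Optimality and monotone convergence then give
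\begin{equation}\label{eq:VI}
\iint ph\le\delta(1-\gamma)V_{+}(K_{0}).
\end{equation}

(i) The path $K_{\eps}=(1-\eps)K+\eps\hat K$ has consumption $(1-\eps)c+[f(K_{\eps})-(1-\eps)f(K)]$. By concavity the bracket is at least $\eps f(m)$. It is also at least $((1-\eps)^{a}-(1-\eps))f(K)\ge\frac{1-a}{2}\eps f(K)$ for small $\eps$. Apply \eqref{eq:VI} with $\delta=1$ to both bounds. In particular, $c>0$ a.e.

(ii) Fix $0\le\phi\in C_{c}^{\infty}((0,\infty)\times S^{1})$ and $j,\delta>0$. Put $R_{j}:=\min(R,j)$ and $h:=D\phi+R_{j}\phi$. Since $k\mapsto\min(f'(k),j)$ is Lipschitz, we have, uniformly in $(t,\theta)$,
\begin{equation}\label{eq:taylor}
f(K+s\phi)\ge f(K)+sR_{j}\phi-O(s^{2})\qquad\text{as }s\downarrow0.
\end{equation}
Let $\xi_{n}(t):=\int_{0}^{t}S_{t-s}(h\mathbf 1_{\{c<1/n\}})(s)\,ds$. The source tends to zero in $L^{2}$ and vanishes for large times, and the heat kernel is in $L^{2}((0,T)\times S^{1})$. Hence $|\xi_{n}|\le\delta m/2$ everywhere for large $n$. For such $n$ consider
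\[
K_{\eps}:=(1-\eps\delta)K+\eps(\phi+\xi_{n}+\delta\hat K)\ \ge\ (1-\eps\delta)\Big(K+\frac{\eps\phi}{1-\eps\delta}\Big)+\eps\delta\,\frac m2,
\]
which starts from $K_0$. By concavity and \eqref{eq:taylor}, for small $\eps$,
\[
f(K_{\eps})\ge(1-\eps\delta)f(K)+\eps R_{j}\phi-O(\eps^{2})+\eps\delta f(m/2)\ge(1-\eps\delta)f(K)+\eps R_{j}\phi.
\]
So $K_{\eps}$ has consumption at least $(1-\eps\delta)c+\eps h\mathbf 1_{\{c\ge1/n\}}$, which is non-negative for small $\eps$. Apply \eqref{eq:VI}, let $n\to\infty$, and then let $\delta\to0$. This gives $\iint p(D\phi+R_{j}\phi)\le0$, and (ii) follows as $j\to\infty$.

(iii) Since $D^{*}p\le0$, we have $p(t)\ge S_{s-t}p(s)$ for a.e.\ $t<s$. For a.e.\ $t\le T$, Jensen's inequality and \eqref{eq:apriori} then give
\[
p(t,\theta)\ge\kappa\int_{T+1}^{T+2}\!\!\int_{S^1} p\ge\kappa(T)\Big(\int_{T+1}^{T+2}\!\!\int_{S^1} c\Big)^{-\gamma}\ge\kappa(T)\bar K(T+2)^{-\gamma}.
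\]
This bounds $c$, and $K$ is continuous by (R1).

(iv) Let $\phi$ have any sign and be supported in the open set $\{K>0\}$. Then \eqref{eq:taylor} still holds if $j$ exceeds $R$ on the support of $\phi$. The proof of (ii) therefore applies to both $\phi$ and $-\phi$.
\end{proof}

\begin{rem}
By \eqref{eq:chain}, $1/p$ is a locally bounded subsolution for $D^{*}$, so Caccioppoli's inequality puts it in $L^{2}_{loc}((0,\infty);H^{1}(S^{1}))$. Hence $c\in L^{\infty}_{loc}([0,\infty);E^{+})$. The optimal control thus belongs to both of the smaller classes of controls used in \cite{Ricci}.
\end{rem}

\subsection{The auxiliary control problem}
Let $a=1$. The auxiliary problem replaces the constraint $K\ge0$ by $\ang{K(t),b_{0}}\ge0$. By \cite[Theorem 5.7]{CFG}, its optimal consumption is
\begin{equation}\label{eq:caux}
c^{*}(t,\theta)=\ang{K_{0},b_{0}}\,e^{gt}\psi(\theta),\qquad g:=\frac{\lambda_{0}-\rho}{\gamma}<\lambda_{0},\qquad \psi:=\frac{(\lambda_{0}-g)\beta b_{0}^{-1/\gamma}}{\ang{\beta b_{0}^{-1/\gamma},b_{0}}}.
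\end{equation}
The corresponding path $K^{*}$ solves the equation studied in \cite{Ricci}:
\begin{equation}\label{eq:aux}
\partial_{t}K^{*}=LK^{*}-\psi\,\ang{K^{*},b_{0}},\qquad K^{*}(0)=K_{0}.
\end{equation}
The next statement links our notion of invariance to this equation; compare the uniqueness result of \cite{BCR}.

\begin{prop}\label{prop:AK}
Let $a=1$ and $K_{0}\in E^{++}$. Then $K>0$ everywhere if and only if $K^{*}>0$ everywhere, and in that case $K=K^{*}$.
\end{prop}
\begin{proof}
The shadow price of $c^{*}$ is a multiple of $e^{-\lambda_{0}t}b_{0}$, and $\iint e^{-\lambda_{0}t}b_{0}c^{*}=\ang{K_{0},b_{0}}$. Concavity and \eqref{eq:budget} give $J(c)\le J(c^{*})$. So $K=K^{*}$ whenever $K^{*}\ge0$.

Conversely, let $K>0$. Then $p_{t}+Lp=0$, so $\ang{p(t),b_{j}}=p_{j}e^{-\lambda_{j}t}$ for some constants $p_j$. Since $p>0$ and $|b_{j}|\le N_{j}b_{0}$, letting $t\to\infty$ shows that $p_{j}=0$ for $j\ge1$. Hence $c=kc^{*}$ for a constant $k>0$, and $k\le1$ by \eqref{eq:budget}. Suppose $k<1$. Then \eqref{eq:budget} gives $\ang{K(t),b_{0}}\ge\kappa e^{\lambda_{0}t}$, so $K(t+1)\ge S_{1}K(t)-Ne^{gt}\ge\kappa e^{\lambda_{0}t}$ for large $t$. As $K>0$, there is $\eps\in(0,1)$ such that $K(t)\ge\eps e^{tL}K_{0}$ for all $t$. The path $(K-\eps e^{tL}K_{0})/(1-\eps)$ is then admissible and has consumption $c/(1-\eps)$, which contradicts optimality.
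\end{proof}

\section{Non-invariance in the strictly positive cone}\label{sec:noninv}
\subsection{General strategy}
We make the endowment very small on a short arc, and suppose that optimal capital stays positive. The shadow price then solves $D^{*}p+Rp=0$. If $p$ stays bounded, consumption stays away from zero and exhausts the capital on the arc, a contradiction. For $a<1$ the difficulty is that $R$ has no pointwise bound. The following lemma replaces such a bound. Its proof uses the method of adding exact derivatives to the dissipation of an entropy, as in \cite{Bernis,JM}.

\begin{lem}\label{lem:entropy}
For each $s\in[0,1/2)$ there are $\eps_{0},N>0$ with the following property. Let $\tau>0$. Let $u$ be continuous and strictly positive on $[0,2\tau]\times S^{1}$, and in $W^{1,2}_{r}$ for all $r<\infty$. If $|Du-1|\le\eps_{0}$ a.e.\ on $\{u\le\tau\}$, then
\[
\int_{\tau}^{2\tau}\!\!\int_{S^1} u^{-s}\le N\tau^{-s}\int_{0}^{2\tau}\!\!\int_{S^1}(1+u_{\theta\theta}^{2}).
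\]
\end{lem}
\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
\omega(k):=k^{-s}\chi(k/\tau),\qquad X:=u_{\theta\theta},\qquad Y:=u_{\theta}^{2}/u,\qquad h:=Du,
\]
and define the entropy
\[
\mathcal E(t):=\int_{S^1}\Big(\omega(u)u_{\theta}^{2}+\int_{0}^{u}\omega(k)\,dk\Big)d\theta.
\]
Below, $\omega$ and $\omega'$ are evaluated at $u$. Since $u_{t}=X-h$, integration by parts (justified by smooth approximation in $W^{1,2}_r$) gives
\[
-\mathcal E'=\int_{S^1}(2\omega X+u\omega'Y-\omega)(X-h).
\]
We add to the integrand the exact derivative
\[
3(\omega u_{\theta})_{\theta}-\tfrac12(\omega u_{\theta}^{3}/u)_{\theta}=3(\omega X+u\omega'Y)-\tfrac32\omega XY+\tfrac12(\omega-u\omega')Y^{2}.
\]
The new integrand vanishes on $\{u\ge\tau\}$. On $\{\tau/2<u<\tau\}$ its absolute value is at most $N\tau^{-s}(1+X^{2}+Y^{2})$. On $\{u\le\tau/2\}$ we have $u\omega'=-s\omega$, and it equals
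\[
u^{-s}\big[Q+(2X-sY-1)(1-h)\big],
\]
where
\begin{align*}
Q&=2X^{2}-\Big(s+\frac32\Big)XY+\frac{1+s}{2}Y^{2}-2sY+1\\
&=2\Big(X-\frac{2s+3}{8}Y\Big)^{2}+(1-sY)^{2}+\frac{(1-2s)(7+18s)}{32}Y^{2}.
\end{align*}
Because $s<1/2$, we have $Q\ge\kappa(1+X^{2}+Y^{2})$. For small $\eps_{0}$ the square bracket is therefore bounded below by a positive constant.

Next, $0=\int(u_{\theta}^{3}/u)_{\theta}=\int(3XY-Y^{2})$ gives Bernis' inequality $\int Y^{2}\le9\int X^{2}$. We obtain
\[
\kappa\int_{S^1} u^{-s}\le-\mathcal E'+N\tau^{-s}\int_{S^1}(1+X^{2}),\qquad 0\le\mathcal E\le N\tau^{1-s}\int_{S^1}(1+X^{2}).
\]
Multiply the first inequality by $\min(t/\tau,1)$ and integrate over $(0,2\tau)$. The term $-\mathcal E'$ contributes at most $\tau^{-1}\int_{0}^{\tau}\mathcal E$, which the second inequality bounds as required.
\end{proof}

\subsection{The case $1/2<a\le1$}
\begin{thm}\label{thm:noninv}
Assume $(\mathbf H)$ and $1/2<a\le1$. Then $E^{++}$ is not invariant for Problem \eqref{eq:P}. More precisely, let $K_{*}\in E^{++}$ be smooth, let $I\subset S^{1}$ be a nonempty open arc, and let $\delta>0$. There is a smooth $K_{0}\in E^{++}$, with $K_{0}=K_{*}$ outside $I$ and $\max K_{0}\le\max K_{*}$, whose optimal path vanishes at some point of $(0,\delta)\times I$.
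\end{thm}
\begin{proof}
We may assume $0\in I$. Let $M:=\max K_{*}$ and $\bar c:=\bar c(1,M)$.

\emph{Step 1: the initial data.} Choose a smooth $k$ with $0\le k\le M$ which equals $K_{*}$ outside $I$, vanishes only at $0$, and has $k''(0)>\bar c$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For small $\ell>0$ set
\begin{equation}\label{eq:data}
K_{0}(\theta):=(1-\chi(\theta/\ell))\,k(\theta)+\chi(\theta/\ell)\,\ell^{3}.
\end{equation}
All constants below are independent of $\ell$, and $o(\cdot)$ refers to $\ell\to0$. We have $0<K_{0}\le M$, $|K_{0}-k|\le N\ell^{2}$ and $|K_{0}''|\le N$. For $t\le1$ the function $f(K)-c$ is bounded uniformly in $\ell$. Hence
\begin{equation}\label{eq:upper}
K\le N(\ell^{3}+\dd^{2})\ \text{ for }t\le1,\qquad \|K_{\theta\theta}\|_{L^{r}((0,1)\times S^{1})}\le N(r)\ \text{ for }r<\infty.
\end{equation}
Also $K(t)\ge S_{t}K_{0}-\bar ct\ge k+t(k''-\bar c)-Nt^{2}-N\ell^{2}$. By the choice of $k$, there are $t_{0}\in(0,1)$ and $\kappa_{0},N_{0}>0$ such that, with $T:=N_{0}\ell^{2}$,
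\begin{equation}\label{eq:lower}
K(t,\theta)\ge\kappa_{0}(\theta^{2}+t-T/2)\qquad\text{for }0\le t\le t_{0}.
\end{equation}
For small $\ell$, any zero of $K$ with $t\le t_0$ therefore lies in $(0,\delta)\times I$. Suppose, for a contradiction, that $K>0$ on $[0,t_{0}]\times S^{1}$ for arbitrarily small $\ell$. For each such $\ell$, Proposition \ref{prop:price}(iv) and (R2) show that $p$ is continuous and
\begin{equation}\label{eq:duhamel}
p(t)=S_{t'-t}p(t')+\int_{t}^{t'}S_{s-t}(Rp)(s)\,ds,\qquad0<t<t'<t_{0}.
\end{equation}
Since $R$ is bounded for fixed $\ell$, both statements extend to $t=0$.

\emph{Step 2: the price after time $T$.} Let $\ell$ be so small that $T\le t_0/4$. The restriction of $(K,c)$ to $t\ge t_{0}/2$ is optimal for the datum $K(t_{0}/2)$, which lies between two positive constants by \eqref{eq:upper} and \eqref{eq:lower}. Proposition \ref{prop:price}(i) and (ii) give $\int p(3t_{0}/4,\theta)\,d\theta\le N$. By \eqref{eq:lower}, $R\le Nt^{a-1}$ for $T\le t\le t_0$. This bound is integrable in $t$, so by comparison
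\[
p(t)\le N\,S_{3t_{0}/4-t}\,p(3t_{0}/4)\le N\qquad\text{for }T\le t\le t_{0}/2.
\]
Now use \eqref{eq:duhamel} with $t=T$ and $t'=t_{0}/2$. Since $a>1/2$,
\begin{equation}\label{eq:lip}
\|\partial_{\theta}p(T)\|_{\infty}\le N+N\int_{T}^{t_{0}/2}(s-T)^{-1/2}s^{a-1}\,ds\le N.
\end{equation}
We also have $p\ge\kappa$, because $c\le\bar c$. Thus $c_{*}:=\beta(0)p(T,0)^{-1/\gamma}$ satisfies $\kappa\le c_{*}\le N$.

\emph{Step 3: the price before time $T$.} For $0\le t\le T$ write
\[
p(t)=S_{T-t}p(T)+v(t),\qquad v(t):=\int_{t}^{T}S_{s-t}(Rp)(s)\,ds\ge0.
\]
Let $\eps_{1}\in(0,1)$, and let $t_{*}\in[0,T)$ be the smallest time such that $v\le\eps_{1}$ on $[t_{*},T]\times S^{1}$. Consider a point of this strip where $K\le c_{*}T$. There $f(K)=o(1)$, and $|\theta|\le N\ell$ by \eqref{eq:lower}. By \eqref{eq:lip}, $|p-p(T,0)|\le\eps_{1}+N\ell$ at that point. Since $DK=\beta(e^{\rho t}p)^{-1/\gamma}-f(K)$ and $\beta$ is continuous, it follows that
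\[
|DK/c_{*}-1|\le N\eps_{1}+o(1)\qquad\text{on }\{t_{*}\le t\le T,\ K\le c_{*}T\}.
\]
Fix $\eps_{1}$, independently of $\ell$, so that for small $\ell$ the right-hand side is below the constant $\eps_{0}$ of Lemma \ref{lem:entropy} for $s=1-a<1/2$.

Let $\tau_{j}:=2^{-j}(T-t_{*})$ for $j\ge1$, and fix $r$ with $2/r<a-1/2$. Apply the lemma to $u=K(t_{*}+\cdot)/c_{*}$ with $\tau=\tau_j$. Together with H\"older's inequality and \eqref{eq:upper}, it gives
\[
\int_{t_{*}+\tau_{j}}^{t_{*}+2\tau_{j}}\!\!\int_{S^1} R\le N\tau_{j}^{a-1}\tau_{j}^{1-2/r}.
\]
These time intervals cover $(t_{*},T]$. On the $j$-th one, $p\le N$ and the kernel of $S_{s-t_{*}}$ is at most $N\tau_{j}^{-1/2}$. Hence
\[
\|v(t_{*})\|_{\infty}\le N\sum_{j\ge1}\tau_{j}^{a-1/2-2/r}\le NT^{a-1/2-2/r}=o(1).
\]
By continuity of $v$, this forces $t_{*}=0$ for small $\ell$. Therefore $p\le N$, and so $c\ge\kappa$, on $[0,T]\times S^{1}$.

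\emph{Step 4: the contradiction.} Take $t=\ell^{5/2}$, which is less than $T$ for small $\ell$. Since $K_{0}=\ell^{3}$ on $[-\ell,\ell]$,
\[
(S_{t}K_{0})(0)\le\ell^{3}+Me^{-\ell^{2}/(4t)}=o(t).
\]
By the first bound in \eqref{eq:upper}, $(S_{t-s}f(K(s)))(0)\le N(\ell^{3}+t)^{a}=o(1)$ for $s\le t$. Then \eqref{eq:mild} gives $K(t,0)\le o(t)-\kappa t<0$, which is impossible.
\end{proof}

The endowments whose optimal path reaches zero are thus dense in the positive cone of $L^{2}(S^{1})$. The theorem also bears on the formulation with a strict constraint, used in \cite{CFG}.

\begin{cor}
For the data $K_0$ of Theorem \ref{thm:noninv}, $J$ has no maximizer among the admissible pairs with $K(t)\in E^{++}$ for all $t$.
\end{cor}
\begin{proof}
The paths $(1-\eps)K+\eps\hat K$ are strictly positive and have consumption at least $(1-\eps)c$. The supremum is therefore $V_{+}(K_{0})$. By uniqueness a maximizer would equal $K$, which has a zero.
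\end{proof}

\subsection{The case $a=1$}
\begin{cor}\label{cor:AK}
Assume $(\mathbf H)$ and $a=1$. For small $\ell$, the solution of \eqref{eq:aux} with the smooth, strictly positive datum \eqref{eq:data} satisfies $K^{*}(\ell^{5/2},0)<0$. Hence neither the positive nor the strictly positive cone is invariant for \eqref{eq:aux}, in $C(S^{1})$ or in $L^{2}(S^{1})$.
\end{cor}
\begin{proof}
By \eqref{eq:caux}, we have $\kappa\le c^{*}\le N$ and $|K^*|\le N$ for $t\le1$, uniformly in $\ell$. So $K^{*}$ satisfies the first bound in \eqref{eq:upper}, and Step 4 applies to $(K^{*},c^{*})$. By continuity, $K^{*}(\ell^{5/2},\cdot)$ is negative on an arc.
\end{proof}

\begin{rem}
Without the explicit datum, the last assertion can also be derived from \cite[Theorem 3.3]{Ricci} by continuous dependence on $K_{0}$. Lemma \ref{lem:entropy} and Step 3 are needed for $a<1$, where consumption is not explicit and reacts to the scarcity of capital.
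\end{rem}

\section{Invariance in the strictly positive cone}\label{sec:inv}
We now show that the restriction $a>1/2$ in Theorem \ref{thm:noninv} cannot be removed.

\begin{thm}\label{thm:inv}
Assume $(\mathbf H)$ and $A,\eta\in C^{2}(S^{1})$. Suppose that
\begin{equation}\label{eq:range}
\gamma\ge\tfrac12\ \text{ and }\ a\le\tfrac12,\qquad\text{or}\qquad\gamma<\tfrac12\ \text{ and }\ a<\tfrac1{3-2\gamma}.
\end{equation}
Then $E^{++}$ is invariant for Problem \eqref{eq:P}. For every $K_{0}\in E^{++}$, the pair $(K,p)$ is a strictly positive classical solution on $(0,\infty)\times S^{1}$ of
\begin{equation}\label{eq:pontryagin}
K_{t}=K_{\theta\theta}+AK^{a}-\beta(e^{\rho t}p)^{-1/\gamma},\qquad -p_{t}=p_{\theta\theta}+aAK^{a-1}p.
\end{equation}
\end{thm}

The hypotheses of the theorem are in force in the rest of this section.

\subsection{General strategy}
By Proposition \ref{prop:price}, $p$ is locally bounded below, and \eqref{eq:chain} gives $D^{*}(-\log p)\ge R$. Now $\log c=\log\beta-(\rho t+\log p)/\gamma$, with $\beta\in C^{2}$. Using \eqref{eq:chain} again, with exponential functions, we get
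\begin{equation}\label{eq:sub}
D^{*}(-\log p)\ge R,\qquad D^{*}p^{-\nu}\ge0\quad(\nu>0),\qquad D^{*}c\ge(R/\gamma-N)c.
\end{equation}
We first prove that $c$ is continuous. We then exclude the zeros of $K$ at which $c=0$, and finally those at which $c>0$. For continuity we compare the optimum with its time translates, in the spirit of regularity via duality \cite{Santambrogio}.

\begin{lem}\label{lem:holder}
Let $\nu:=\max\{\frac12,\frac{1-\gamma}{2\gamma}\}$. Then $z:=p^{-\nu}$ has a representative which is locally H\"older continuous of exponent $1/2$ on $(0,\infty)\times S^{1}$. In particular $c$ is locally H\"older continuous.
\end{lem}
\begin{proof}
\emph{Step 1: $z_{t}\in L^{2}_{loc}$.} For $\tau>0$ put $K^{\tau}(t):=K(t+\tau)$, $c^{\tau}(t):=c(t+\tau)$ and $p^{\tau}(t):=e^{\rho\tau}p(t+\tau)$. These functions again satisfy the state equation, \eqref{eq:pR}, and Proposition \ref{prop:price}(ii) and (iv).

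Let $0\le\chi\in C_{c}^{\infty}(0,\infty)$ and $\phi:=\chi(t)(K^{\tau}-K)$. Since $\phi$ is continuous and $D\phi$ is bounded, mollification allows $\phi$ as a test function in the definition of $\mu$. As $\phi\ge0$ on $\{K=0\}$, we get $\iint p(D\phi+R\phi)\le0$. By concavity, $R(K^{\tau}-K)\ge f(K^{\tau})-f(K)$. Therefore
\[
\iint\chi\,p\,(c^{\tau}-c)\le\iint\chi'\,p\,(K^{\tau}-K).
\]
Exchange the roles of the two triples and add. The differences $p^{\tau}-p$ and $c^{\tau}-c$ have opposite signs, so in the sense of distributions
\begin{equation}\label{eq:G}
G'(t)\ge\int_{S^1}|p^{\tau}-p|\,|c^{\tau}-c|,\qquad\text{where }G(t):=\int_{S^1}(p^{\tau}-p)(K^{\tau}-K).
\end{equation}
By \eqref{eq:apriori},
\[
G\le\int_{S^1}(pK+p^{\tau}K^{\tau})\le N(1+t)\int_{S^1}\big(pK^{a}+p^{\tau}(K^{\tau})^{a}\big).
\]
Proposition \ref{prop:price}(i) shows that $G^{+}/(1+t)$ is integrable. Since $G$ is nondecreasing, $G\le0$.

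Take any $t_{1}>0$ so small that $K>0$ on $[0,4t_{1}]\times S^{1}$. By (R1) and (R2), $K_{t}$ and $p_{t}$ are square integrable on $[t_{1},3t_{1}]\times S^{1}$. Hence $\int_{t_{1}}^{2t_{1}}|G|\le N\tau^{2}$ for $\tau\le t_{1}$. Together with \eqref{eq:G} and $G\le0$, this gives
\[
\int_{2t_{1}}^{\infty}\!\int_{S^1}|p^{\tau}-p|\,|c^{\tau}-c|\le N\tau^{2}.
\]
Put $y:=c/\beta$ and $y^\tau:=c^\tau/\beta$. On bounded time intervals $y$ is bounded, and by Cauchy--Schwarz
\[
|p^{\tau}-p|\,|c^{\tau}-c|\ge\kappa\Big|\int_{y}^{y^{\tau}}x^{-\frac{1+\gamma}2}dx\Big|^{2}\ge\kappa\,|(y^{\tau})^{\gamma\nu}-y^{\gamma\nu}|^{2}.
\]
The last step uses $\gamma\nu\ge(1-\gamma)/2$. Since $z=e^{\nu\rho t}y^{\gamma\nu}$ and $t_{1}$ is arbitrarily small, $z_{t}\in L^{2}_{loc}$.

\emph{Step 2: continuity.} Let $Z:=\chi(t)z$, viewed as a function on $\RR^{2}$ which is periodic in $\theta$. It is bounded, and $Z_{t}\in L^{2}(\RR\times S^{1})$. By \eqref{eq:sub}, $Z_{\theta\theta}\ge-\chi z_{t}\in L^{2}(\RR\times S^{1})$. Mollification preserves these bounds. It thus suffices to estimate the H\"older seminorm $H$ of $Z$, of exponent $1/2$, assuming that it is finite.

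For $r\le1/2$, let $Z_{r}$ be the convolution of $Z$ with a smooth probability density supported in $\{\dd\le r\}$ and bounded by $Nr^{-3}$. Then
\[
|Z-Z_{r}|\le Hr^{1/2},\qquad|\partial_{t}Z_{r}|\le Nr^{-3/2},\qquad\partial_{\theta}^{2}Z_{r}\ge-Nr^{-3/2}.
\]
Taylor's formula at $\theta\pm l$ turns the last inequality into $|\partial_{\theta}Z_{r}|\le Hl^{-1/2}+Nlr^{-3/2}$, for every $l>0$. For two points at distance $\delta\le1$, choose $r=\delta/16$ and $l=16\delta$. The values of $Z$ at these points then differ by at most $(\frac34H+N)\delta^{1/2}$. The same bound holds for $\delta>1$, because $Z$ is bounded. Hence $H\le4N$.
\end{proof}

\subsection{The case of vanishing consumption}
\begin{lem}\label{lem:nondeg}
There is no point of $(0,\infty)\times S^{1}$ at which $K=c=0$.
\end{lem}
\begin{proof}
Suppose there is one, and move it to the origin. Then $z(0,0)=0$, so $z\le N\dd^{1/2}$ for small $|t|$ and all $\theta$.

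If $\gamma\ge1/2$, then $\nu=1/2$ and $p\ge\kappa/\dd$. Hence $\int p(t,\theta)\,d\theta\to\infty$ as $t\to0$. This is impossible, since by Proposition \ref{prop:price} the integral is finite and nonincreasing in $t$.

Let $\gamma<1/2$. Then $c\le N\dd^{b}$ with $b:=1/(1-\gamma)$. For small $\tau>0$, the state equation and $f\ge0$ give
\[
0=K(0,0)\ge(S_{\tau}K(-\tau))(0)-N\tau^{1+b/2}.
\]
So the mean of $K$ over $B_{r}:=(-2r^{2},-r^{2})\times(-r,r)$ is at most $Nr^{2+b}$. By Jensen's inequality,
\[
\iint_{B_{r}}R\ge\kappa\,r^{3-(2+b)(1-a)}.
\]
Let $\underline p>0$ be a lower bound for $p$ near the origin. Test the first inequality of \eqref{eq:sub} with a function $\phi\ge0$ which equals $1$ on $B_{r}$, is supported in $\{\dd\le3r\}$, and has $|D\phi|\le Nr^{-2}$. By Jensen's inequality and $p\in L^{1}$,
\[
\iint_{B_{r}}R\le Nr^{-2}\iint_{\{\dd\le3r\}}\log(p/\underline p)\le Nr\log(1/r).
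\]
Letting $r\to0$, we find $(2+b)(1-a)\le2$, that is, $a\ge1/(3-2\gamma)$. This contradicts \eqref{eq:range}.
\end{proof}

\subsection{The case of positive consumption}
Since $c=DK+f(K)$, the last inequality of \eqref{eq:sub} involves the operator $D^{*}D=\partial_{\theta}^{4}-\partial_{t}^{2}$ applied to $K$. This operator has no maximum principle. On the line $\theta=0$, however, it induces $(-\partial_{t}^{2})^{3/4}$, which has one. The reduction is analogous to the extension method of Caffarelli and Silvestre \cite{CS}, and the next lemma gives it in the form that we need.

Let $W(y):=e^{-y}(\cos y+\sin y)$. For $r>0$ and $(t,\theta)\in\RR^{2}$ define
\[
\Phi_{r}(t,\theta):=\frac1{2\pi}\int_{\RR}e^{i\xi t}e^{-r^{3}|\xi|^{3/2}}\,W\big(|\theta|\sqrt{|\xi|/2}\big)\,d\xi=r^{-2}\Phi_{1}(t/r^{2},\theta/r).
\]
Since $W'(0)=0$, we have $\Phi_{r}\in C^{1,2}(\RR^{2})$. Also $\Phi_{1}(0,0)>0$.

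\begin{lem}\label{lem:kernel}
The functions $\Phi_r$ have the following properties.
\begin{enumerate}[(i)]
\item For every $\theta$, $\Phi_{r}(\cdot,\theta)$ is a probability density.
\item $|\partial_{t}^{j}\partial_{\theta}^{k}\Phi_{r}|\le N(r+\dd)^{-2-2j-k}$ whenever $2j+k\le2$.
\item If $0\le w\in C_{c}^{1,2}(\RR^{2})$ and $w(0,0)=0$, then $\liminf_{r\to0}\iint D\Phi_{r}\,Dw\le0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $\theta=0$ we have the density of a symmetric stable law of index $3/2$. For $\theta>0$ this density is convolved with the inverse Fourier transform $\Pi(\cdot,\theta)$ of $W(\theta\sqrt{|\xi|/2})$. As $W(0)=1$ and $\Pi$ is even in $t$, it suffices to show that $\Pi(t,\theta)\ge0$ for $t>0$. Write
\[
W(y)=\tfrac{1+i}2e^{-(1+i)y}+\tfrac{1-i}2e^{-(1-i)y},\qquad\Pi(t,\theta)=\frac1\pi\,\mathrm{Re}\int_{0}^{\infty}e^{i\xi t}\,W\big(\theta\sqrt{\xi/2}\big)\,d\xi.
\]
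In the first quadrant the integrand is holomorphic and is $O(e^{-\kappa|\xi|^{1/2}})$. Rotating the contour to $\xi=ix^{2}$, $x>0$, gives
\[
\Pi(t,\theta)=\frac1\pi\int_{0}^{\infty}xe^{-x^{2}t}\big(e^{-x\theta}+\sin x\theta-\cos x\theta\big)\,dx.
\]
By scaling we may take $t=1$. An integration by parts gives $\pi\Pi(1,\theta)=\frac\theta2U(\theta)$, where
\[
U(\theta):=\int_{0}^{\infty}e^{-x^{2}}\big(\cos x\theta+\sin x\theta-e^{-x\theta}\big)\,dx.
\]
Adding the integrals for $U'$ and $\pi\Pi(1,\cdot)$, we obtain
\[
U'+\frac\theta2U=2\int_{0}^{\infty}xe^{-x^{2}-x\theta}\,dx>0.
\]
Since $U(0)=0$, it follows that $U>0$ for $\theta>0$.

(ii) By scaling, take $r=1$. The Fourier transforms in $t$ of $\partial_{t}\Phi_{1}$ and $\partial_{\theta}^{2}\Phi_{1}$ are
\[
i\xi\,e^{-|\xi|^{3/2}}W(y)\quad\text{and}\quad\tfrac12|\xi|\,e^{-|\xi|^{3/2}}W''(y),\qquad y=|\theta|\sqrt{|\xi|/2}.
\]
Their $L^{1}$ norms are at most $N(1+|\theta|)^{-4}$. On each half-line, their $\xi$-derivatives are sums of products $F_{1}(\xi)F_{2}(y)$ of fixed bounded functions of bounded variation. These derivatives therefore have total variation at most $N$ on $\RR$, uniformly in $\theta$. Hence
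\[
|\partial_{t}\Phi_{1}|+|\partial_{\theta}^{2}\Phi_{1}|\le N\min\{(1+|\theta|)^{-4},t^{-2}\}\le N(1+\dd)^{-4}.
\]
The functions $\partial_{\theta}\Phi_{1}$ and $\Phi_{1}$ vanish as $|\theta|\to\infty$, so their bounds follow by integrating in $\theta$.

(iii) We have $W''''=-4W$, $W'(0)=0$ and $W'''(0)=4$. Thus
\[
(\partial_{\theta}^{4}+\xi^{2})\,W\big(|\theta|\sqrt{|\xi|/2}\big)=2\sqrt2\,|\xi|^{3/2}\,\delta_{\theta=0}.
\]
Define $F$ by $F(r^{3}):=\int w(t,0)\Phi_{r}(t,0)\,dt$. Plancherel's formula in $t$ gives
\[
\iint D\Phi_{r}\,Dw=-2\sqrt2\,F'(r^{3}),
\]
first for smooth $w$ and then by approximation. By (i), $F\ge0$ and $F(0+)=w(0,0)=0$. So $F'$ cannot be negative on a whole interval $(0,\eps)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
Suppose that $K$ vanishes somewhere. This must happen at a positive time, and we move the point to the origin. By Lemma \ref{lem:nondeg}, $c_{0}:=c(0,0)>0$. By Lemma \ref{lem:holder} and (R1), $DK=c-f(K)$ is H\"older continuous near the origin, so (R3) applies. The origin is an interior minimum of $K$. Hence $K_{t}=K_{\theta}=0$ and $K_{\theta\theta}=c_{0}$ there, and for some $\eps\in(0,1/2)$
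\begin{equation}\label{eq:expansion}
K(t,\theta)=\tfrac12c_{0}\theta^{2}+O(\dd^{2+2\eps}).
\end{equation}
Let $0\le\chi\le1$ be a smooth cutoff with small support, equal to $1$ near the origin, and put $w:=\chi K$. By Lemma \ref{lem:kernel}(ii), all terms that contain a derivative of $\chi$ stay bounded as $r\to0$. Using the last inequality of \eqref{eq:sub} and $\iint\chi\Phi_{r}\le N$, we get
\begin{align}
\iint D\Phi_{r}\,Dw&=\iint(c-f(K))\,D(\chi\Phi_{r})+O(1)\notag\\
&\ge\frac1\gamma\iint Rc\,\chi\Phi_{r}-\iint f(K)\,D(\chi\Phi_{r})-N.\label{eq:main}
\end{align}

We claim that
\begin{equation}\label{eq:fterm}
\Big|\iint f(K)\,D(\chi\Phi_{r})\Big|\le Nr^{2a-1}.
\end{equation}
By Lemma \ref{lem:kernel}(ii), $\iint\dd^{b}|D(\chi\Phi_{r})|\le N\int_{0}^{1}x^{b+2}(r+x)^{-4}dx$. This is $O(r^{b-1})$ for $0<b<1$ and $O(1)$ for $b>1$. If $a<1/2$, the claim follows from $f(K)\le N\dd^{2a}$. If $a=1/2$, then \eqref{eq:expansion} gives $f(K)=A(0)\sqrt{c_{0}/2}\,|\theta|+O(\dd^{1+\eps})$. The claim then follows from
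\[
\iint|\theta|\,D(\chi\Phi_{r})=2\int(\chi\Phi_{r})(t,0)\,dt\in[0,2].
\]

On the other hand, rescaling gives, for small $r$,
\[
r^{1-2a}\iint Rc\,\chi\Phi_{r}\ge\kappa\iint_{\{\dd\le1\}}\big(r^{-2}K(r^{2}t,r\theta)\big)^{a-1}\Phi_{1}(t,\theta)\,d\theta\,dt.
\]
By \eqref{eq:expansion} and Fatou's lemma, the lower limit of the right-hand side is at least
\[
\kappa\iint_{\{\dd\le1\}}|\theta|^{2a-2}\Phi_{1}.
\]
This integral is infinite, because $a\le1/2$ and $\Phi_{1}(0,0)>0$. With \eqref{eq:main} and \eqref{eq:fterm}, we conclude that $\iint D\Phi_{r}\,Dw\to+\infty$ as $r\to0$. This contradicts Lemma \ref{lem:kernel}(iii).

Hence $K>0$ everywhere, and $\mu=0$ by Proposition \ref{prop:price}(iv). By (R2) and (R3), the pair $(K,p)$ solves \eqref{eq:pontryagin} in the classical sense.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The loss of positivity found in \cite{Ricci} does not depend on zeros of the initial datum, on the relaxation of the constraint, or on linear production. Under $(\mathbf H)$, optimal capital can reach zero from smooth, strictly positive data whenever the capital share exceeds $1/2$. For $C^{2}$ coefficients and $\gamma\ge1/2$ this condition is also necessary: when $a\le1/2$, the constraint is never active along paths that start in $E^{++}$.

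Three questions remain open. The first is the range $\gamma<1/2$, $1/(3-2\gamma)\le a\le1/2$. Lemma \ref{lem:nondeg} is the only step of Section \ref{sec:inv} that does not cover it, so in that range capital can vanish only at points where consumption vanishes too. We do not know whether such points occur. The second is how far the $C^{2}$ assumption in Theorem \ref{thm:inv} can be weakened. The third is the value of the threshold in higher space dimension, since Lemmas \ref{lem:entropy}, \ref{lem:holder} and \ref{lem:kernel} all use that space is one-dimensional.

\end{document}
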